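# Learning High-dimensional Simplices under Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to learn a simplex in $\mathbb R^K$, within total variation (TV) distance $\varepsilon$, from uniform samples corrupted by independent additive noise. Saberi et al. (2025) assume isotropic Gaussian noise and state a bound that grows like $e^{O(K/\mathrm{SNR}^2)}$. We assume only that the noise is centered and sub-Gaussian. Let $s$ be the noise-to-signal ratio, which is of order $1/\mathrm{SNR}$ for well-shaped simplices. For $s\le c\sqrt K$ we prove that
$$\widetilde O\Big(\frac{K^2}{\varepsilon}+\frac{K^3s}{\varepsilon^2}\Big)\,e^{O(s^2+s\sqrt{\log(K/\varepsilon)})}$$
samples suffice. When $\varepsilon\ge K^{-O(1)}$, we prove a lower bound that matches this up to logarithmic factors and the constant in the exponent. For $s\ge C\sqrt K$ the simplex is not identifiable. The proofs rest on integration-by-parts identities that do not involve the noise law, and on the complex zeros of a moment generating function.

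**Keywords:** sample complexity, high-dimensional simplices, unknown noise law, identifiability, total variation distance

## 1 Introduction

In unmixing problems, such as those of hyperspectral imaging, each measurement is a convex combination of a few unknown sources plus an error. The basic statistical model is
$$y_t=V\phi_t+z_t,\qquad t=1,\dots,n.\tag{1}$$
The columns of $V$ are the $K+1$ vertices of a simplex in $\mathbb R^K$. The weights $\phi_t$ are i.i.d. uniform Dirichlet vectors, and the errors $z_t$ are i.i.d. and independent of the weights. The goal is to recover the simplex.

Saberi et al. (2023, 2025) take $z_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ unknown. Their main result states that an isoperimetric simplex can be learned from
$$\widetilde O(K^2/\varepsilon^2)\,e^{O(K/\mathrm{SNR}^2)}\tag{2}$$
samples, where $\mathrm{SNR}$ is the diameter of the simplex divided by $K\sigma$. They propose more general noise models as future work. Their method inverts the Gaussian kernel in the Fourier domain, so it needs the form of the noise.

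Here the noise law is unknown. It may be asymmetric or discrete, its coordinates may be dependent, and its characteristic function may vanish. We require only that it be centered and $\sigma$-sub-Gaussian. Even identifiability is then in question, because the noise might itself contain a simplex.

**Our Results:** Let $h$ be the smallest altitude of the simplex, and put
$$s=\frac{(K+1)\sigma}{h},\qquad N=\frac{K^2}{\varepsilon}+\frac{K^3s}{\varepsilon^2},\qquad L=\log\frac K\varepsilon .$$
For large $K$, small $\varepsilon$ and $s\le c\sqrt K$, we show that the minimax sample complexity $n^*$ satisfies
$$\frac{cN}{\sqrt{\log K}}\,e^{c(s^2+s\sqrt{\log K})}\ \le\ n^*\ \le\ CNL^{3/2}\,e^{C(s^2+s\sqrt L)}.\tag{3}$$
For $\varepsilon\ge K^{-O(1)}$ we obtain the following picture.

| Noise level | Sample complexity |
|---|---|
| $s\le L^{-1/2}$ | $\widetilde\Theta(N)$, the same as for known Gaussian noise |
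| $L^{-1/2}\le s\le\sqrt{\log K}$ | $\widetilde\Theta(N)\,e^{\Theta(s\sqrt{\log K})}$ |
| $\sqrt{\log K}\le s\le c\sqrt K$ | $e^{\Theta(s^2)}$ |
| $s\ge C\sqrt K$ | infinite |

Compared with (2), Gaussianity is dropped and the factor $K$ disappears from the exponent. The bound (2) is polynomial only for $\mathrm{SNR}=\Omega(\sqrt{K/\log K})$. Ours is polynomial for $\mathrm{SNR}=\Omega(1/\sqrt{\log K})$, and this threshold is optimal.

The prefactor $N$ exceeds $K^2/\varepsilon^2$ when $s\gg1/K$, and this cannot be avoided. By Theorem 6, even known Gaussian noise requires $\Omega(K^{5/2}/\varepsilon^2)$ samples at $\mathrm{SNR}\asymp\sqrt K$. So the TV form of (2) cannot hold there with dimension-free constants.

Our estimator, like that of Saberi et al., is not computationally efficient. For the subclass of Gaussian noise we claim optimality only when $s\le L^{-1/2}$, and we give no upper bound when $s>c\sqrt K$.

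### 1.1 Related Work

The relevant literature falls into two groups: work on learning simplices, and work on deconvolution with incomplete knowledge of the noise.

In the first group, Anderson et al. (2013) learn a noiseless simplex in polynomial time. We borrow their device of multiplying samples by an independent Gamma variable to obtain exponential coordinates. Najafi et al. (2021) show that $\widetilde O(K^2/\varepsilon)$ noiseless samples suffice. The closest work is Saberi et al. (2025), which besides (2) gives the lower bound $\Omega(K^3\sigma^2/\varepsilon^2+K/\varepsilon)$ near the standard simplex. Boushehrian and Najafi (2025) study sample-compressible families under perturbations. Li et al. (2026) obtain $\widetilde O(K^2/\varepsilon^2)$ for a minimum-volume surrogate under bounded noise of size $O(\varepsilon^2/K)$. They also prove two-point lower bounds, and they leave open the joint dependence of the minimax rate on sample size and noise level.

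In the second group, Butucea and Matias (2005) estimate the unknown scale of one convolution factor on the line. Gassiat et al. (2022) identify a multivariate signal under unknown noise that splits into two independent blocks, with logarithmic rates. Capitao-Miniconi et al. (2023) apply that theory to supports. Like them we use entire transforms, but we assume no independence within the noise. Brunel et al. (2021) estimate convex supports under Gaussian noise from the tails of projections, an idea related to our Lemma 10. Our first stage is a minimum-distance estimator in the tradition of Yatracos (1985), and our second is a one-step correction on fresh data.

Section 2 fixes notation and outlines the method. Section 3 contains the upper bound, Section 4 the lower bounds, and Section 5 concluding remarks. Proofs are in the appendices.

## 2 Preliminaries and Summary of Method

Throughout, $K\ge2$ and $m=K+1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $Pg=\int g\,dP$.

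The *coordinates* of a nondegenerate simplex $S$ with vertices $v_1,\dots,v_m$ are the affine functions $\lambda_i$ with $\lambda_i(v_j)=m\mathbb 1\{i=j\}$. Its smallest altitude is $h(S)=m/\max_i|\nabla\lambda_i|$. The TV distance between the uniform laws on two simplices is
$$\mathrm{TV}(S,S')=1-\frac{\mathrm{Vol}(S\cap S')}{\max\{\mathrm{Vol}(S),\mathrm{Vol}(S')\}}.$$

A real variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$; this forces $\mathbb E\xi=0$. A vector is $\sigma$-sub-Gaussian if all its unit projections are. We use the standard concentration inequalities in Vershynin (2018, Chapter 2).

**Definition 1 (Noisy simplices of unknown law).** The class $\mathbb M_K(s)$ consists of all pairs $(S,Q)$ in which $S\subset\mathbb R^K$ is a simplex and $Q$ is an $(s\,h(S)/m)$-sub-Gaussian law. The *noisy law* of the pair is the law of $X+Z$, where $X$ is uniform on $S$ and $Z\sim Q$ is independent of $X$.

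Saberi et al. call $S$ $(\underline\theta,\bar\theta)$-isoperimetric if its facets have volume at most $\bar\theta\,\mathrm{Vol}(S)^{1-1/K}$ and $\mathrm{diam}(S)\le\underline\theta K\,\mathrm{Vol}(S)^{1/K}$. Then $h(S)\ge\mathrm{diam}(S)/(\underline\theta\bar\theta)$. So their model lies in $\mathbb M_K(s)$ with $s=\frac32\underline\theta\bar\theta/\mathrm{SNR}$.

The vector $U=(\lambda_i(X))_i$ is uniform on $\{u\ge0:\sum_iu_i=m\}$. We use three standard facts about it.

**(F1)** Let $E=(E_1,\dots,E_m)$ have i.i.d. standard exponential entries with average $R$. Then $E/R$ has the law of $U$ and is independent of $R$. By Jensen's inequality, $\mathbb Ef(U)\le\mathbb Ef(E)$ for convex $f$. In particular, $\mathbb Ee^{\langle a,U-\mathbf 1\rangle}\le e^{|a|^2}$ when $|a|_\infty\le1/2$.

**(F2)** Put $[a]^2=|a|^2+(\sum_ja_j)^2$. Then $[a]^2=\mathbb E\langle a,E\rangle^2=(1+1/m)\,\mathbb E\langle a,U\rangle^2$. Deleting one entry of $a$ at most doubles $[a]$. By Borell's lemma (Borell, 1974), a log-concave real variable $T$ with $\Pr(|T|\le t)\ge2/3$ satisfies $\mathbb ET^2\le Ct^2$. This applies to linear functions of $U$ and of $E$.

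**(F3)** Let $U^{(i)}$ and $U^{(jk)}$ be uniform on the faces $\{u_i=0\}$ and $\{u_j=u_k=0\}$. They are lower-dimensional copies of $U$, scaled by a factor between $1$ and $3$. With $W=U_j+U_k$,
$$U=U_ie_i+(1-U_i/m)U^{(i)},\qquad U=U_je_j+U_ke_k+(1-W/m)U^{(jk)}.$$
In each case the face variable is independent of the displayed coordinates. On $[0,m]$, the density of $U_i$ is $p(u)=\frac Km(1-u/m)^{K-1}$ and that of $W$ is $\frac{K(K-1)}{m^2}t(1-t/m)^{K-2}$. Given $W$, the coordinate $U_j$ is uniform on $[0,W]$.

### 2.1 Formal Problem Definition

We observe $n$ i.i.d. samples from the noisy law $P_T$ of an unknown $(S_T,Q_T)\in\mathbb M_K(s)$. Let $n^*=n^*(K,s,\varepsilon)$ be the least $n$ for which some estimator achieves $\mathrm{TV}(\widehat S,S_T)\le\varepsilon$ with probability at least $3/4$ throughout the class. The classes increase with $s$, so an estimator needs only an upper bound on the noise level.

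### 2.2 Summary of Our Method

**Error Upper Bound.** An edge of a simplex is parallel to all but two facets. Away from those two facets, the noisy density is therefore almost constant along the edge, whatever the noise law. This identifies the edge directions. A second identity gives the scale, and a renewal equation gives the positions of the facets. The identities use samples lying well beyond the reach of the noise from certain facets. Such samples can be rare, which produces the exponential factor in (3). When the reach of the noise is comparable to the whole simplex, we use complex zeros instead.

**Error Lower Bound.** We apply Fano's inequality to $e^{cK^2}$ sheared simplices. Gaussian noise gives the factor $N$. A noise law designed to cancel the shear gives the further factor $e^{cs\sqrt{\log K}}$. Hiding a truncated simplex inside the noise gives $e^{cs^2}$, and eventually non-identifiability.

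## 3 Statistical Learning under Unknown Noise

The estimator uses two independent batches of $n$ samples, with empirical measures $P_n$ and $P_n'$. The argument has three stages.

(*Selecting a Candidate*): The first batch selects a member of $\mathbb M_K(s)$ whose three-dimensional projections fit the data.

(*Recoverability from Noise*): We show that the simplex of any such member is close to the true one.

(*Correcting the Facets*): The second batch re-estimates the facet normals. This saves a factor $K$ in the sample size.

### 3.1 Selecting a Candidate

A *slab* is the preimage of an interval, possibly unbounded, under an affine function. Define
$$d(P,P')=\sup_B\big|\sqrt{P(B)}-\sqrt{P'(B)}\big|,$$
where $B$ ranges over intersections of three slabs.

Call $g$ *simple* if $g(y)=\prod_{t=1}^3g_t(\ell_t(y))$, where the $\ell_t$ are affine and the superlevel sets of each $g_t:\mathbb R\to[0,1]$ are intervals. Such a function is an average of indicators of sets $B$. By Minkowski's inequality, $d(P,P')\le\delta$ implies $|\sqrt{Pg}-\sqrt{P'g}|\le\delta$, and hence
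$$|Pg-P'g|\le\min\{2\delta,\ 2\delta\sqrt{P'g}+\delta^2\}.\tag{4}$$

**Lemma 2 (Uniform convergence).** For $n\ge2$, we have $d(P_T,P_n)\le C\sqrt{K\log(n)/n}$ with probability at least $7/8$.

Given $\delta$, take $n$ so large that this bound is at most $\delta/3$. Noisy laws have densities and $d\le\sqrt{\mathrm{TV}}$, so $\mathbb M_K(s)$ has a countable $d$-dense subfamily. The *candidate* $(\widetilde S,\widetilde Q)$ is its first member whose noisy law $\widetilde P$ satisfies $d(\widetilde P,P_n)\le2\delta/3$. On the event of Lemma 2, the candidate exists and $d(\widetilde P,P_T)\le\delta$.

### 3.2 Recoverability from Noise

The next theorem replaces Fourier inversion. The two noise laws in it are unrelated.

**Theorem 3 (Recoverability from noise of unknown law).** There are absolute constants $c,C,D$ with the following property. Let $P,P'$ be the noisy laws of simplices $S,S'$ with noises $Z,Z'$, and let $\lambda_i$ be the coordinates of $S$. Suppose that $\langle\nabla\lambda_i,Z\rangle$ and $\langle\nabla\lambda_i,Z'\rangle$ are $s$-sub-Gaussian for all $i$, and that $\delta>0$ satisfies
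$$d(P,P')\le\delta\le e^{-C(1+s^2)},\qquad\delta^2\le s\le c\sqrt K.$$
Put
$$x=Ds\sqrt{\log(1/\delta)},\qquad w=x+\tfrac1{200},\qquad\nu=\sqrt x\,\delta.\tag{5}$$
Then the vertices $v_j'$ of $S'$ can be labeled so that $A_{ij}=\lambda_i(v_j')/m$ satisfies, for all $i\ne j$,
$$|A_{ii}-1|\le e^{Cw}\delta,\qquad|A_{ij}|+\Big|\sum_{l\ne i}A_{il}\Big|\le e^{Cw}\nu .$$

The proof is in Appendix B.

### 3.3 Correcting the Facets

Define $x,w,\nu$ by (5) with $2s$ in place of $s$. If $w>m/200$, the estimator outputs $\widetilde S$. Otherwise it proceeds as follows.

Write $y_i=\widetilde\lambda_i(y)$ for the coordinates of $\widetilde S$. Let $\psi$ be the piecewise linear ramp that rises from $0$ at $w$ to $1$ at $2w$. Let $\chi$ be the ramp that falls from $1$ at $x$ to $0$ at $2x$. For distinct $i,j,k$, evaluate $\chi$ at $y_i$ and put
$$\Psi=\psi(y_j)\psi(y_k),\qquad\Psi_j=\psi'(y_j)\psi(y_k),\qquad\Psi_k=\psi(y_j)\psi'(y_k),$$
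$$H_{ijk}(P)=P[\Psi_j\chi]-\frac{P\Psi_j}{P\Psi_k}P[\Psi_k\chi],\qquad J_{ijk}(P)=P[\Psi|\chi'|],\qquad G_{ijk}=\frac{H_{ijk}}{J_{ijk}}.\tag{6}$$
Lemma 12 shows that $G_{ijk}(P_T)$ is almost exactly the slope of $y_i$ against $y_j$ along the true edge $v_j-v_k$.

For each $i$, fix some $k\ne i$ and let $j,l$ range over the indices other than $i,k$. Solve the linear system
$$c_j+\sum_{l\ne j}c_l\,G_{ljk}(P_n')=G_{ijk}(P_n')\quad\text{for all }j,\tag{7}$$
and set
$$\widehat\lambda_i=y_i-\sum_lc_l\Big(y_l-\frac mKP_n'y_l\Big).\tag{8}$$
The output is $\widehat S=\{y:\widehat\lambda_i(y)\ge0\text{ for all }i\}$. If a step is undefined or $\widehat S$ is not a simplex, the output is arbitrary. The following lemma converts facet errors into TV distance.

**Lemma 4 (From facets to TV distance).** Let $S$ have coordinates $\lambda=(\lambda_i)_i$. Let $B$ be an $m\times m$ matrix with all $B_{ii}\ge1/2$, and let $r_i$ be its $i$th row with the diagonal entry set to zero. If $\sum_i[r_i]\le c$, then $\{B\lambda\ge0\}$ is a simplex within TV distance $C\sum_i[r_i]$ of $S$.

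We can now state the main result.

**Theorem 5 (PAC learnability under noise of unknown law).** Let $K\ge2$, $0\le s\le c\sqrt K$, $\varepsilon,\beta\in(0,1/2]$ and $L=\log(K/\varepsilon)$. There is an estimator that uses at most
$$C\Big(\frac{K^2}{\varepsilon}+\frac{K^3s}{\varepsilon^2}\Big)L^{3/2}\,e^{C(s^2+s\sqrt L)}\log\frac1\beta$$
samples and, for every $(S_T,Q_T)\in\mathbb M_K(s)$, satisfies $\mathrm{TV}(\widehat S,S_T)\le\varepsilon$ with probability at least $1-\beta$.

Theorem 5 and Lemmas 2 and 4 are proved in Appendix A.

## 4 Non-asymptotic Impossibility Results

The prefactor $N=K^2/\varepsilon+K^3s/\varepsilon^2$ is already necessary in the model of Saberi et al.

**Theorem 6.** If $K\ge C$, $\varepsilon\le c$ and $s\ge0$, then $n^*\ge cN$. This holds even if the noise is isotropic Gaussian with known variance, the simplex is isoperimetric with absolute constants, and $\mathrm{SNR}\asymp1/s$.

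When the noise law is unknown, both terms in the exponent are necessary as well.

**Theorem 7.** If $K\ge C$, $\varepsilon\le c$ and $s\ge0$, then
$$n^*\ge\frac{cN}{\sqrt{\log K}}\exp\big(c(s^2+s\sqrt{\log K})\big).$$

Finally, the range of $s$ in Theorem 5 is optimal up to a constant.

**Theorem 8.** If $K\ge2$, $\varepsilon\le1/4$ and $s\ge C\sqrt K$, then two members of $\mathbb M_K(s)$ have the same noisy law while their simplices are more than $2\varepsilon$ apart. Hence $n^*=\infty$.

The proofs are in Appendix C. Together with Theorem 5, they give the following characterization.

**Corollary 9.** Fix $a>0$. Let $K\ge C$, $K^{-a}\le\varepsilon\le c$ and $s\le c\sqrt K$. Then, with constants depending only on $a$ and up to powers of $\log K$,
$$n^*=\widetilde\Theta\Big(\frac{K^2}{\varepsilon}+\frac{K^3s}{\varepsilon^2}\Big)\exp\Big(\Theta\big(s^2+s\sqrt{\log K}\big)\Big).$$

## 5 Conclusions

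A simplex can be learned without knowing the law of the noise. For polynomial accuracy there are three thresholds. Ignorance of the law costs only logarithmic factors up to $s\asymp(\log K)^{-1/2}$. Polynomially many samples suffice exactly up to $s\asymp\sqrt{\log K}$. Identifiability holds exactly up to $s\asymp\sqrt K$.

Two questions remain. When $\varepsilon$ is smaller than every power of $1/K$, the exponents in (3) differ, since one contains $\log(K/\varepsilon)$ and the other $\log K$. Also, the correction step runs in polynomial time, but we do not know how to select a candidate efficiently.

## Appendix A. Proofs for Statistical Learning under Unknown Noise

In Appendices A and B, $a\lesssim b$ means $a\le e^{Cw}b$. Since $w\ge1/200$, this notation absorbs absolute constants and powers of $w$.

**Proof of Theorem 5.** It suffices to obtain success probability $3/4$. For general $\beta$, repeat the procedure $O(\log(1/\beta))$ times at accuracy $\varepsilon/3$, and return an output lying within $2\varepsilon/3$ of more than half of the outputs. We may also assume that $\varepsilon$ is below a small constant and that $s\ge\varepsilon/K$. These reductions change only the constants in the claimed bound.

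*Parameters.* Let $\omega=1+s^2+s\sqrt L$. For a large constant $C_*$, put
$$\delta=\frac{\varepsilon}{K\sqrt s}\,L^{-1/4}e^{-C_*\omega},\qquad n=\lceil CK\delta^{-2}\log(K/\delta)\rceil .$$
Then $\log(1/\delta)\le3C_*(L+s^2)$. So $2n$ obeys the claimed bound, and $w\le C\sqrt{C_*}\,\omega$. Also $\delta\le\sqrt{\varepsilon/K}\,e^{-C_*\omega}$. Hence, for any prescribed constant $C_1$, a large $C_*$ gives
$$e^{C_1w}K\nu\le\varepsilon,\qquad e^{C_1w}\delta\le\min\{K^{-1/2},\sqrt x\},\tag{9}$$
as well as the numerical hypotheses of Theorem 3 with parameter $2s$. We take $C_1$ large compared with all constants hidden in $\lesssim$ below, and work on the event of Lemma 2.

*The candidate.* We claim that $h(S_T)\le2h(\widetilde S)$. Suppose that $h(\widetilde S)<h(S_T)$. Then both noises are $s$-sub-Gaussian along the gradients of the true coordinates $\lambda$, so Theorem 3 applies with $S=S_T$. It gives $\lambda=A\widetilde\lambda$, and by (9) each row of $A-I$ has $\ell_1$ norm at most $1/2$. Thus $\max_i|\nabla\widetilde\lambda_i|\le2\max_i|\nabla\lambda_i|$, which proves the claim.

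Consequently Theorem 3 applies with $S=\widetilde S$, $S'=S_T$ and parameter $2s$. From now on $A$ is the resulting matrix, so $\widetilde\lambda=A\lambda$. If $w>m/200$, then $K\lesssim1$, and Lemma 4 with $B=A$ gives $\mathrm{TV}(\widetilde S,S_T)\lesssim K\nu$. By (9) we are done in this case. Assume now that $w\le m/200$.

*The second batch.* Condition on the first batch and put $\delta'=\delta/\sqrt K$. By Bernstein's inequality and a union bound, the following holds with probability at least $7/8$. For all triples of indices and each of the $[0,1]$-valued functions
$$g\in\{w\Psi_j,\ w\Psi_k,\ w\Psi_j\chi,\ w\Psi_k\chi,\ x\Psi|\chi'|\},$$
we have $|\sqrt{P_n'g}-\sqrt{P_Tg}|\le\delta'$. Moreover, $|P_n'y_l-P_Ty_l|\lesssim\delta'$ for all $l$, since $y_l$ has sub-exponential norm at most $C(1+s)$.

Put $\Gamma_{lj}=(A_{lj}-A_{lk})/(A_{jj}-A_{jk})$. Then $\Gamma_{jj}=1$, and $|\Gamma_{lj}|\lesssim\nu$ for distinct $l,j,k$. Lemma 12 and (13) in Appendix B, together with (9), give
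$$|G_{ljk}(P_T)-\Gamma_{lj}|\lesssim\nu^2,\qquad|H_{ljk}(P_n')-H_{ljk}(P_T)|\lesssim\sqrt x\,\delta',\qquad\Big|\frac{J_{ljk}(P_n')}{J_{ljk}(P_T)}-1\Big|\lesssim\frac{\delta'}{\sqrt x}.$$
The last quantity is at most $1/2$ by (9), and $J_{ljk}(P_T)\gtrsim1$. Therefore
$$|G_{ljk}(P_n')-\Gamma_{lj}|\lesssim\nu^2+\sqrt x\,\delta'+\nu\delta'/\sqrt x\lesssim\nu/\sqrt K.\tag{10}$$

*The corrected facets.* By (9) and (10), the system (7) is diagonally dominant. Its solution satisfies $\max_l|c_l|\lesssim\nu$ and $\sum_l|c_l|\le1$. By (8), $\widehat\lambda=B\lambda$ with
$$B_{ij}=A_{ij}-\sum_lc_l\big(A_{lj}-K^{-1}P_n'y_l\big).$$
In particular $B_{ii}\ge1/2$. For $j\ne i,k$, equations (7) and (10) give
$$|B_{ij}-B_{ik}|=|A_{jj}-A_{jk}|\,\Big|\Gamma_{ij}-\sum_lc_l\Gamma_{lj}\Big|\lesssim\nu/\sqrt K.$$
Since $P_Ty_l=\sum_jA_{lj}$, we also have
$$\Big|\sum_{j\ne i}B_{ij}\Big|=\Big|\sum_{j\ne i}A_{ij}-\sum_lc_l(P_Ty_l-P_n'y_l-A_{li})\Big|\lesssim\nu+K\nu(\delta'+\nu)\lesssim\nu .$$
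So the off-diagonal part $r_i$ of each row of $B$ has $[r_i]\lesssim\nu$. Lemma 4 and (9) give $\mathrm{TV}(\widehat S,S_T)\le\varepsilon$. ∎

### A.1 Proofs of Lemmas

**Proof of Lemma 2.** The sets $B$ are intersections of at most six open or closed half-spaces, so they have VC dimension $V\le CK$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) with Sauer's lemma. They state that, with probability at least $1-\beta$, all $B$ satisfy
$$|P_T(B)-P_n(B)|\le2\sqrt{\max\{P_T(B),P_n(B)\}\,\frac{V\log(2n+1)+\log(8/\beta)}n}.$$
Take $\beta=1/8$ and divide by $\sqrt{P_T(B)}+\sqrt{P_n(B)}$. ∎

**Proof of Lemma 4.** Rescale the rows so that $B=I+F$, where $F$ has zero diagonal, and put $t=2\sum_i[r_i]$. Then $\|F\|_{\mathrm F}$, $|F^\top\mathbf 1|$ and $\|F\mathbf 1\|_1$ are at most $t$. The vector $a=B^{-\top}\mathbf 1$ satisfies
$$|a-\mathbf 1|\le2t,\qquad\Big|\sum_i(a_i-1)\Big|=|\langle a,F\mathbf 1\rangle|\le2t.$$
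Since $a_i>0$ and $\sum_ia_i(B\lambda)_i=m$, the set $\widehat S=\{B\lambda\ge0\}$ is a simplex with coordinates $a_i(B\lambda)_i$. As $\operatorname{tr}F=0$, we have $\log\det B=O(t^2)$. Hence
$$\mathrm{Vol}(S)/\mathrm{Vol}(\widehat S)=\det B\,\prod_ia_i=1+O(t).$$
Let $F_i$ be the rows of $F$. By (F1) and (F2), the fraction of $S$ outside $\widehat S$ is at most
$$\sum_i\Pr(E_i<-\langle F_i,E\rangle)\le\sum_i\mathbb E|\langle F_i,E\rangle|\le t.$$
These two estimates give $\mathrm{TV}(S,\widehat S)\le Ct$. ∎

## Appendix B. Recoverability from Noise

We assume the hypotheses of Theorem 3 and write $y_i=\lambda_i(y)$, also in (6). In these coordinates an observation is $Y=U+\xi$ under $P$, and $Y=AU+\xi'$ under $P'$. Each entry of $\xi$ and $\xi'$ is $s$-sub-Gaussian. Let $A_i$ be the $i$th row of $A$, and let $r_i$ be that row with its diagonal entry set to zero.

Constants are fixed in the following order: first $D$, then a small $\eta_0\le0.01$, and then the constants in the hypotheses of Theorem 3. The constants in the conclusions below do not depend on $\eta_0$. Note that $\delta^2\le s\le x\le w$.

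**Lemma 10 (Coarse matching).** We have $[A_i]\le C(1+s)$ for all $i$. After relabeling the vertices of $S'$, we have $|A-I|_\infty\le\eta_0$.

**Proof.** Under $P$, the event $|Y_i|\le C(1+s)$ has probability at least $0.95$. By (4) and Chebyshev's inequality for $\xi_i'$, we get $|\langle A_i,U\rangle|\le C(1+s)$ with probability at least $2/3$. The first claim follows from (F2).

Let $\gamma=\eta_0/6$ and $\mu(a)=\max\{0,a_1,\dots,a_m\}$. Let $(a,a')$ be one of the pairs $(e_i,A_i)$, $(-e_i,-A_i)$ or $(e_i+e_k,A_i+A_k)$ with $k\ne i$, taken in either order. We show that
$$\mu(a)\le t\quad\text{and}\quad\mu(a')\ge t+3\gamma$$
cannot both hold for any $t\in[0,1]$. Suppose that they do.

For suitable $2s$-sub-Gaussian variables $\zeta,\zeta'$, the distribution functions of $\langle a,U\rangle+\zeta$ and $\langle a',U\rangle+\zeta'$ differ by at most $2\delta$. Multiplying by an independent copy of $R$ preserves this bound. It turns the two variables into $\langle a,E\rangle+R\zeta$ and $\langle a',E\rangle+R\zeta'$.

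Put $\ell=D_1(1+s^2)$, with $D_1$ large in terms of $\gamma$. The exponential variable carrying the largest coefficient of $a'$ exceeds $\ell$ with probability $e^{-\ell}$. Independently, the other terms sum to at least $-C(1+s)$ with probability at least $1/2$. So
$$\Pr\big(\langle a',E\rangle\ge(t+2.75\gamma)\ell\big)\ge e^{-\ell}/2.$$
For $z\le1/(1+\gamma)$ we have $-\log(1-z)\le z+C_\gamma z^2$. Chernoff's bound with parameter $1/(t+\gamma)$ therefore gives
$$\Pr\big(\langle a,E\rangle\ge(t+2\gamma)\ell\big)\le e^{C_\gamma(1+s^2)-(1+\gamma/2)\ell}\le e^{-\ell}/10.$$
For $r=2+4\ell/m$ we have $\Pr(R>r)\le2^me^{-mr/2}\le e^{-2\ell}$. Also $r^2s^2/\ell\le8/D_1+32D_1c^2$, which is as small as we wish once $D_1$ is large and then $c$ is small. Hence
$$\Pr(|R\zeta|>\gamma\ell/4)\le e^{-2\ell}+2e^{-\gamma^2\ell^2/(128r^2s^2)}\le3e^{-2\ell},$$
and likewise for $\zeta'$. The two tail probabilities at $(t+2.5\gamma)\ell$ thus differ by more than $e^{-\ell}/4>2\delta$, a contradiction.

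It follows that all entries of $A$ are at least $-3\gamma$, and that the largest entry $A_{i\pi(i)}$ of row $i$ is within $3\gamma$ of $1$. The third pair gives $A_{k\pi(i)}\le6\gamma$ for $k\ne i$. So $\pi$ is a permutation, which provides the relabeling. ∎

For a face variable $U^*$ from (F3), write $\zeta_i^*=\langle r_i,U^*\rangle+\xi_i'$. Under $P'$,
$$Y_i=\alpha_iU_i+\zeta_i^{(i)},\qquad\alpha_i=A_{ii}-\langle r_i,U^{(i)}\rangle/m\in[0.98,1.02],\tag{11}$$
and the pair $(\alpha_i,\zeta_i^{(i)})$ is independent of $U_i$.

**Lemma 11 (Matching at the noise scale).** We have $[r_i]\le Cs$ for all $i$.

**Proof.** Put $t=D_0s$ for a large absolute constant $D_0$, and write $\zeta=\zeta_i^{(i)}$. If $t>0.01$, the claim follows from Lemma 10. Otherwise $p\ge0.97p(0)$ on $[0,3t]$, so $P(t\le Y_i\le2t)\ge0.96p(0)t$. Since $\delta^2\le t/D_0$, (11) gives
$$0.95p(0)t\le P'(t\le Y_i\le2t)\le\Pr(\zeta\le2t)\,p(0)t/0.98.$$
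Thus $\Pr(\zeta\le2t)\ge0.9$. Next, $P(Y_i\le0)\le\mathbb E|\xi_i|\le s$, so
$$\Pr(\zeta\le-t)\,t/2\le P'(Y_i\le0)\le(\sqrt s+\delta)^2\le4s.$$
Together with Chebyshev's inequality for $\xi_i'$, these bounds give $|\langle r_i,U^{(i)}\rangle|\le3t$ with probability at least $2/3$. Now apply (F2). ∎

Define
$$\eta=\max_i\max_{j,k\ne i}|A_{ij}-A_{ik}|\le2\eta_0,\qquad\alpha_{jk}=A_{jj}-A_{jk}.$$
Let $U^*$ be $U^{(j)}$ or $U^{(jk)}$. The mean of $\langle r_j,U^*\rangle$ is $O(s)$. Its centered part is a linear form whose coefficients have Euclidean norm $O(s)$ and are each $O(\eta)$. By (F1) and Chernoff's bound,
$$\Pr(|\zeta_j^*|>t)\le C(e^{-ct^2/s^2}+e^{-ct/\eta})\quad\text{for all }t>0.\tag{12}$$
Take $D$ so large that $e^{-cx^2/s^2}\le\delta^4$. Then $\Pr(|\zeta_j^*|>w)\le\tau$, where $\tau=C(\delta^4+e^{-cw/\eta})$.

**Lemma 12 (Edge identity).** Suppose that $w\le m/200$, and let $i,j,k$ be distinct.

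(a) $P'(Y_i\le2x)\le Cx$, $\ P'\Psi_k\gtrsim1$ and $J_{ijk}(P')\gtrsim1$.

(b) $|\alpha_{jk}P'\Psi_j-\alpha_{kj}P'\Psi_k|\le\tau$ and $|\alpha_{jk}H_{ijk}(P')-(A_{ij}-A_{ik})J_{ijk}(P')|\lesssim\tau$.

(c) Let $P''$ be a probability measure with $P''\Psi_k\gtrsim1$. Suppose that $|\sqrt{P''g}-\sqrt{P'g}|\le\delta'\le\delta$ for the simple functions $g=w\Psi_j,w\Psi_k,w\Psi_j\chi,w\Psi_k\chi$. Then $|H_{ijk}(P'')-H_{ijk}(P')|\lesssim\sqrt x\,\delta'$.

Parts (a) and (b) also hold for $P$, with $A=I$ and $\tau=C\delta^4$.

**Proof.** (a) By (11), $P'(Y_i\le2x)\le\mathbb E(2x-\zeta_i^{(i)})_+/0.98\le Cx$. The other two bounds follow, after permuting indices, from
$$P'(t\le Y_i\le2t,\ Y_j\ge2w,\ Y_k\ge2w)\gtrsim t\quad\text{for }t\in\{x,w\}.$$
To prove this, condition on $U_j^{(i)}\ge10w$ and $U_k^{(i)}\ge10w$. This event has probability $(1-20w/m)^{K-1}\gtrsim1$. Given it, $U^{(i)}$ has the law of $10w(e_j+e_k)$ plus $(1-20w/m)$ times an unconditioned copy.

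For $l\in\{i,j,k\}$ and large $D$, Lemmas 10 and 11 give $20w|r_l|_\infty\le20\eta_0x+Cs\le x/2$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$|\langle r_l,U^{(i)}\rangle|+|\xi_l'|\le x\quad\text{for }l=i,j,k.$$
On this event, $Y_i\in[t,2t]$ whenever $U_i$ lies in a certain subinterval of $[0,4w]$ of length at least $t/2$. There $p\gtrsim1$. For such $U_i$, both $Y_j$ and $Y_k$ are at least $0.99\cdot0.98\cdot10w-0.04w-x\ge2w$.

(b) For Lipschitz $f$, the divergence theorem gives
$$\mathbb E(\partial_j-\partial_k)f(U)=\frac Km\big(\mathbb Ef(U^{(k)})-\mathbb Ef(U^{(j)})\big).$$
Apply this, conditionally on $\xi'$, to $f(u)=(\Psi\chi)(Au+\xi')\in[0,1]$. Here $f(U^{(j)})=0$ unless $\zeta_j^{(j)}>w$, and likewise for $k$. Averaging over $\xi'$ yields
$$\big|\alpha_{jk}P'[\Psi_j\chi]-\alpha_{kj}P'[\Psi_k\chi]-(A_{ij}-A_{ik})J_{ijk}(P')\big|\le\tau .$$
The same argument without $\chi$ gives the first claim. Using that claim and (a) to eliminate $\alpha_{kj}$ gives the second.

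(c) By (a), $P'\chi\le Cx$. As in (4), the expectations of $\Psi_j\chi$ and $\Psi_k\chi$ therefore change by at most $C\sqrt x\,\delta'$. The ratio in (6) is $\lesssim1$ and changes by $\lesssim\delta'$. It multiplies $P'[\Psi_k\chi]\le Cx\lesssim\sqrt x$. ∎

For $w>m/200$ we need a zero of $M(t)=\mathbb Ee^{tU_1}$ at which the transform of the noise is not too small.

**Lemma 13 (A zero that the noise cannot hide).** Every complex zero $\rho$ of $M$ satisfies
$$|\operatorname{Im}\rho|\ge\frac\pi m,\qquad M'(\rho)=\frac K\rho,\qquad\mathbb E[(m-U_1)^2e^{\rho U_1}]=-\frac{mK(\rho+1)}{\rho^2}.$$
If $\zeta$ is $s$-sub-Gaussian with $s\le c\sqrt K$, then some zero has $|\rho|\le2000$ and $|\mathbb Ee^{\rho\zeta}|\ge e^{-Cm}$.

**Proof.** If $|\operatorname{Im}t|<\pi/m$, then $e^{t(U_1-m/2)}$ has positive real part, so $M(t)\ne0$. The integrals $I_k=\int_0^m(1-u/m)^ke^{\rho u}du$ satisfy $\rho I_k=-1+(k/m)I_{k-1}$ for $k\ge1$. Since $I_{K-1}=0$, we get $I_K=-1/\rho$ and $I_{K+1}=-(\rho+1)/\rho^2$. This proves the two formulas and shows that all zeros are simple.

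Let $r=2000$, and let $q$ be the number of zeros in $|t|\le r$. Since $\mathbb EU_1^k\le k!$, there are no zeros in $|t|<1/2$. Since $|M(t)|\le e^{m|t|}$, Jensen's formula allows at most $emu$ zeros in $|t|\le u$. Hence $\sum_{|\rho|>r}|\rho|^{-2}\le2em/r$. Hadamard's factorization gives $M(t)M(-t)=\prod_\rho(1-t^2/\rho^2)$. As $M(12)\ge e^{6m}2^{-K}$ and $M(-12)\ge e^{-12}$,
$$m\le\log\big(M(12)M(-12)\big)\le q\log577+288em/r.$$
Thus $q\ge m/13$.

Let $\Pi$ be the monic polynomial with these $q$ zeros, and let $g(t)=\mathbb Ee^{t\zeta}$. Integrating $g(t)/(t\Pi(t))$ over $|t|=4r$ gives, for small $c$,
$$\Big|\frac1{\Pi(0)}+\sum_{|\rho|\le r}\frac{g(\rho)}{\rho\Pi'(\rho)}\Big|\le\frac{e^{8r^2s^2}}{(3r)^q}\le\frac1{2r^q}.$$
Since $|\Pi(0)|\le r^q$, some zero has $|g(\rho)|\ge|\rho\Pi'(\rho)|/(2qr^q)$. The maximum principle for the entire function $M/\Pi$ gives
$$K/|\rho\Pi'(\rho)|=|M'(\rho)/\Pi'(\rho)|\le e^{4rm}(3r)^{-q}.$$
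Together these yield $|g(\rho)|\ge e^{-4rm}$. ∎

**Proof of Theorem 3.** Steps 1–3 treat the case $w\le m/200$, and Step 4 treats the other case.

*Step 1: edge directions.* Lemma 12(b) for $P$ gives $|H_{ijk}(P)|\lesssim\delta^4$. Part (c) with $P''=P$ then gives $|H_{ijk}(P')|\lesssim\nu$. By (a) and (b) for $P'$,
$$\eta\le e^{Cw}\nu+e^{Cw-cw/\eta}.$$
Because $w\ge1/200$ and $\eta\le2\eta_0$, we can fix $\eta_0$ so that the last term is at most $\eta^2\le\eta/2$. Using also $\delta^4\le\nu^2$, we obtain
$$\eta\lesssim\nu,\qquad\tau\lesssim\nu^2.\tag{13}$$
In particular, $\eta,\tau\lesssim\delta$.

*Step 2: scale.* Fix $j\ne k$ and put $\alpha=\alpha_{jk}$. The first inequality of Lemma 12(b), used for both $P$ and $P'$, gives $|\alpha-\alpha_{kj}|\lesssim\delta$. By (F3), under $P'$,
$$Y_j=\alpha_{jk}U_j+\zeta_j^{(jk)}+\big(A_{jk}-\langle r_j,U^{(jk)}\rangle/m\big)W.$$
The coefficient of $W$ is at most $\eta$ in absolute value, and a symmetric formula holds for $Y_k$. So $(Y_j,Y_k)$ is within expected distance $\lesssim\delta$ of
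$$(\bar Y_j,\bar Y_k)=(\alpha U_j+\zeta_j,\ \alpha U_k+\zeta_k),\qquad\zeta_l=\zeta_l^{(jk)}.$$

Let $f$ be the tent function on $[w,2w]$ with integral one, and let $F(y)=\int_{-\infty}^{y-2w}f$. Condition on values $|\zeta_j|,|\zeta_k|\le w$, and put $\Sigma=\bar Y_j+\bar Y_k$. Given $W$, the variable $\bar Y_j$ is uniform on $[\zeta_j,\Sigma-\zeta_k]$. This interval contains $[w,2w]$ when $\Sigma\ge3w$, and then $\mathbb E[f(\bar Y_j)\mid W]=1/(\alpha W)$. Both $F$ and $F'$ vanish below $3w$.

Put $g(t)=F(\alpha t+\zeta_j+\zeta_k)$, so that $g(0)=0$, and put $\kappa=K(K-1)/m^2$. Integration by parts gives
$$\begin{aligned}\alpha m\,\mathbb E[f(\bar Y_j)F'(\Sigma)]-\mathbb EF'(\Sigma)&=\frac\kappa\alpha\int_0^mg'(t)\,m(1-t/m)^{K-1}dt\\&=\frac{\kappa(K-1)}\alpha\int_0^mg(t)(1-t/m)^{K-2}dt\\&=(K-1)\,\mathbb E[f(\bar Y_j)F(\Sigma)].\end{aligned}$$
The conditioning excludes probability at most $2\tau$, and the three test functions are bounded and Lipschitz with absolute constants. Evaluating $f$ at $y_j$ and $F$ at $y_j+y_k$, we get
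$$\Big|\alpha P'[fF']-\frac1mP'F'-\frac{K-1}mP'[fF]\Big|\lesssim\delta.$$
The same holds for $P$ with $\alpha=1$. The test functions are bounded multiples of simple functions, so (4) gives $|\alpha-1|\,P[fF']\lesssim\delta$.

Under $P$, the conditional expectation of $fF'$ is $\kappa\int g'(t)(1-t/m)^{K-2}dt$, where $g'$ is a probability density on $[0,6w]$. Hence $P[fF']\gtrsim1$, and
$$|\alpha_{jk}-1|\lesssim\delta.\tag{14}$$

*Step 3: facet positions.* In (11), write $\zeta=\zeta_i^{(i)}$. By (13) and (14), $|\alpha_i-1|\lesssim\delta$. Define
$$\Phi(y)=\Pr(U_i+\xi_i\le y)-\Pr(U_i+\zeta\le y),\qquad I(y)=\mathbb E(y-\xi_i)_+-\mathbb E(y-\zeta)_+.$$
For $y\le x$, (4) and Lemma 12(a) give
$$|\Phi(y)|\le C\sqrt x\,\delta+\mathbb E\big[(y-\zeta)_+|\alpha_i^{-1}-1|\big]\lesssim\nu .$$
The function $q=-p'/p(0)$ is a probability density on $[0,m]$, bounded by $1$. Moreover, $\Pr(U_i\le t)=p(0)\big(t_+-\int(t-u)_+q(u)\,du\big)$. Therefore
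$$I(y)=\Phi(y)/p(0)+\int I(y-u)q(u)\,du .$$
Integrating (12) gives
$$\mathbb E(|\xi_i|-x)_++\mathbb E(|\zeta|-x)_+\le C(s\delta^4+\eta)\lesssim\nu.$$
So $|I(y)|\lesssim\nu$ for $y\le-x$, and $|I(x)-\mathbb E\zeta|\lesssim\nu$. On $[-x,x]$ we now have $|I(y)|\le e^{Cw}\nu+\int_{-x}^y|I|$. Grönwall's inequality gives $|I(x)|\lesssim\nu$.

Since $\mathbb E\zeta=\frac mK\sum_{l\ne i}A_{il}$, this sum is $\lesssim\nu$ in absolute value. Then (13) gives $|A_{ij}|\lesssim\nu$ for $j\ne i$, and (14) gives $|A_{ii}-1|\lesssim\delta$. This proves the theorem for $w\le m/200$.

*Step 4: the case $w>m/200$.* Now $x>m/300$ and $e^{Cm}\lesssim1$. It suffices to prove that $\Delta=A-I$ satisfies $|\Delta|_\infty\lesssim\delta$.

Let $D_2$ be a large constant, and put $\delta_1=e^{-D_2m}$ and $s_1=\sqrt K/(300D\sqrt{D_2})$. The pair $(s_1,\delta_1)$ meets the numerical hypotheses of the case already proved, and its value of $x$ is at most $m/300$. Decrease $c$ so that $s\le s_1$. Then $x>m/300$ forces $\delta<\delta_1$, and the first case gives
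$$|\Delta|_\infty\le e^{(C-D_2)m},\tag{15}$$
with $C$ independent of $D_2$.

Fix $i\ne j$. Take $\rho$ from Lemma 13 with $\zeta=\xi_j'$, and put $u(y)=y_i-(m-y_j)/K$. We claim that
$$|Pg-P'g|\lesssim\delta\quad\text{for }g\in\{y_j,\ e^{\rho y_j},\ u\,e^{\rho y_j}\}.\tag{16}$$
Each $g$ is a sum of at most two products $g_1(y_i)g_2(y_j)$. On $[-2m-w,2m+w]$, each factor has supremum and total variation $\lesssim1$. So it is a complex mixture of indicators of intervals, with total mass $\lesssim1$. The contributions of the corresponding box to $Pg$ and $P'g$ thus differ by $\lesssim\delta$. Under either law, the complement of the box has probability at most $C\delta^4$, and $|g|^2$ has mean at most $e^{Cm}$. Cauchy–Schwarz completes the proof of (16).

Since $M(\rho)=0$ and $\mathbb E[u(U)\mid U_j]=0$, the last two functions in (16) have mean zero under $P$. Put $M_0=\mathbb Ee^{\rho(AU)_j}$ and $M_1=\mathbb E[u(AU)e^{\rho(AU)_j}]$. Under $P'$ the two means are
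$$M_0\,\mathbb Ee^{\rho\xi_j'}\qquad\text{and}\qquad M_1\,\mathbb Ee^{\rho\xi_j'}+M_0\,\mathbb E[(\xi_i'+\xi_j'/K)e^{\rho\xi_j'}].$$
By (16) and Lemma 13, $|M_0|+|M_1|\lesssim\delta$.

Let $B$ be obtained from $\Delta$ by subtracting from each row its average. For every index $l$, the first two Dirichlet moments give
$$\mathbb E[(BU)_l\mid U_j]=\frac mKB_{lj}(U_j-1),\qquad\mathbb E[u(U)(\Delta U)_j\mid U_j]=\frac{(m-U_j)^2}{Km}\Big(B_{ji}+\frac{B_{jj}}K\Big).$$
The vector $\Delta U-BU$ is constant. Expanding in $\Delta$ and using the formulas of Lemma 13, we find
$$M_0=mB_{jj}+O(e^{Cm}|\Delta|_\infty^2),$$
$$\rho M_1=m\Big(B_{ij}+\frac{B_{jj}}K\Big)-(\rho+1)\Big(B_{ji}+\frac{B_{jj}}K\Big)+O(e^{Cm}|\Delta|_\infty^2).$$
The first equation bounds $B_{jj}$. The imaginary part of the second then bounds $B_{ji}$, because $B$ is real and $|\operatorname{Im}\rho|\ge\pi/m$. The sum of row $j$ of $\Delta$ is $P'y_j-Py_j$, which is bounded by (16). As $i,j$ were arbitrary,
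$$|\Delta|_\infty\le e^{Cw}\delta+e^{Cm}|\Delta|_\infty^2,$$
again with $C$ independent of $D_2$. For large $D_2$, (15) makes the last term at most $|\Delta|_\infty/2$. ∎

## Appendix C. Proofs for Non-asymptotic Impossibility Results

Identify $\mathbb R^K$ isometrically with the hyperplane $\{y\in\mathbb R^m:\sum_iy_i=m\}$, and let $S_0$ be its nonnegative part. We may add noise in all of $\mathbb R^m$. Indeed, projecting the observation onto the hyperplane preserves the sub-Gaussian bound and cannot increase Kullback–Leibler (KL) divergence. Every simplex below has $h\ge m/2$, so every $(s/2)$-sub-Gaussian noise is admissible. For the Varshamov–Gilbert, Fano and two-point bounds, see Tsybakov (2009, Chapter 2).

Let $q=\lfloor K/4\rfloor$. Split $\{1,\dots,K\}$ into a set $\mathcal I$ consisting of $q$ pairs $(i,i')$ and a set $\mathcal J$ containing $q$ disjoint pairs $(j,j')$. Put $\gamma=C_0\varepsilon/K$. For $\omega\in\{\pm1\}^{q\times q}$, define
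$$\Theta_\omega=\frac\gamma{\sqrt q}\sum_{i,j}\omega_{ij}(e_i-e_{i'})(e_j-e_{j'})^\top,\qquad S_\omega=(I+\Theta_\omega)S_0.$$
These matrices have zero row and column sums, and $\Theta_\omega\Theta_{\omega'}=0$. Their nonzero rows have norm $\sqrt2\gamma$. For small $\varepsilon$, we have $\|\Theta_\omega\|_{\mathrm F}^2\le K\gamma^2\le1/K$. Thus $S_\omega$ has the volume of $S_0$, altitudes at least $m/2$ and diameter of order $m$. In particular, it is isoperimetric with absolute constants.

**Lemma 14 (Sheared simplices).** Let $C_0$ be a large constant, $K\ge C$ and $\varepsilon\le c$. Equip each $S_\omega$ with an admissible noise. If all the resulting noisy laws have KL divergence at most $\kappa$ from a common law, then $n^*\ge cK^2/\kappa$.

**Proof.** By the Varshamov–Gilbert bound, there are $e^{cq^2}$ sign matrices with pairwise Hamming distances at least $q^2/8$. Take two of them, and let $\Delta_i$ be the rows of $\Theta_\omega-\Theta_{\omega'}$, one for each pair $(i,i')$. Then $|\Delta_i|\le3\gamma$ and $\sum_i|\Delta_i|^2\ge q\gamma^2$. So $t=\sum_i|\Delta_i|$ lies in $[q\gamma/3,3q\gamma]$.

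Put $\Xi=\sum_i|\langle\Delta_i,E\rangle|$. By (F2), $\mathbb E\Xi\ge ct$ and $\mathbb E\Xi^2\le t^2$. The volumes are equal, so (F1) and conditioning on $E_{\mathcal J}$ give
$$\mathrm{TV}(S_\omega,S_{\omega'})=1-\Pr\big((I+\Theta_\omega-\Theta_{\omega'})E\ge0\big)=1-\mathbb Ee^{-\Xi}\ge ct-t^2/2>2\varepsilon.$$
Fano's inequality now yields $n^*\kappa+\log2\ge cq^2$. ∎

**Proof of Theorem 6.** Use the noise $\mathcal N(0,(s/2)^2I)$. Reveal $U_{\mathcal J}$, $U_m$ and the sums $W_i=U_i+U_{i'}$, whose joint law does not depend on $\omega$. An observation can be simulated from these and the variables
$$(Y_i-Y_{i'}+W_i)/2=U_i+a_i+G_i,\qquad a_i=(\Theta_\omega U)_i.$$
Given the revealed data, the $a_i$ are fixed and the $U_i$ are independent and uniform on $[0,W_i]$. The $G_i$ are independent $\mathcal N(0,\tau^2)$ variables with $\tau=s/\sqrt8$.

By (F1), homogeneity, and the facts $\mathbb E(E_1+E_2)^{-1}=1$ and $\mathbb ER^{k-1}\ge1$,
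$$\mathbb E[|a_i|^k/W_i]\le\mathbb E|(\Theta_\omega E)_i|^k\le C\gamma^k\quad\text{for }k=0,2,3.\tag{17}$$
Fix a pair, drop its index, and let $f_a\le1/W$ be the conditional density of $U+a+G$.

*Case $\tau<\gamma$.* Compare $f_a$ with $\bar f(y)=e^{-\mathrm{dist}(y,[0,W])/\gamma}/(W+2\gamma)$. Since $\mathbb E\,\mathrm{dist}(U+t,[0,W])\le t^2/(2W)$,
$$\mathrm{KL}(f_a\|\bar f)\le\frac{2\gamma}W+\frac{a^2+\tau^2}{2W\gamma}.$$
By (17), the mean of this bound is at most $C\gamma$.

*Case $\tau\ge\gamma$.* Compare $f_a$ with $f_0=e^{-V}$, and let $T=U+G\sim f_0$. We have
$$V'(y)=\frac{y-\mathbb E[U\mid T=y]}{\tau^2},\qquad V''(y)=\frac1{\tau^2}-\frac{\operatorname{Var}(U\mid T=y)}{\tau^4}.$$
By log-concavity, $0\le V''\le\tau^{-2}$. Given $T=0$, the variable $U$ is a truncated half-normal. So $\int_0^WV''=2|V'(0)|\le2/\tau$. Also $\Pr(T+t\notin[0,W])\le(\tau+|t|)/W$. Hence
$$\mathbb EV''(T+t)\le\frac{3\tau+|t|}{W\tau^2}.$$
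Since $\mathbb EV'(T)=0$, Taylor's formula gives
$$\mathrm{KL}(f_a\|f_0)=\mathbb E[V(T+a)-V(T)]\le\frac{a^2(3\tau+|a|)}{2W\tau^2}.$$
By (17), the mean of this bound is at most $C\gamma^2/\tau$.

Summing over the pairs, we may take $\kappa=CK\gamma^2/(s+\gamma)$ in both cases. Lemma 14 gives $n^*\ge cK(s+\gamma)/\gamma^2\ge cN$. ∎

**Lemma 15.** If $G$ is a standard Gaussian vector and $H$ is an independent random vector, then $\mathrm{KL}(H+G\,\|\,G)\le C(|\mathbb EH|^2+\mathbb E|H|^4)$.

**Proof.** Let $B=\{|H|\le1\}$. If $\Pr(B)<1/2$, convexity bounds the divergence by $\mathbb E|H|^2/2\le\mathbb E|H|^4$.

Otherwise, split the law of $H$ according to $B$ and use convexity. The part on $B^c$ contributes at most $\mathbb E|H|^4/2$. The part on $B$ has $\chi^2$ divergence $\mathbb Ee^{\langle H_1,H_2\rangle}-1$, where $H_1,H_2$ are independent copies of $H$ given $B$. Since $e^t\le1+t+t^2$ on $[-1,1]$, this part contributes at most $2|\mathbb E[H\mathbb 1_B]|^2+\mathbb E|H|^4$. Finally, $|\mathbb E[H\mathbb 1_B]|\le|\mathbb EH|+\mathbb E|H|^2$. ∎

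**Proof of Theorems 7 and 8.** We use two constructions.

*Step 1: noise that cancels the shear.* Suppose that $(\log K)^{-1/2}\le s\le\sqrt{\log K}$. Put $b=K^{-1/8}$ and $T=c_0s\sqrt{\log K}$, with $c_0\le1/8$ small. Then $e^{-T}\ge b$.

Let $\zeta_j$, $j\in\mathcal J$, be i.i.d. with density $be^{-z}$ on $(0,T]$ and the remaining mass $b_0$ at zero. Define $g(z)=-(z+b_0/b)\mathbb 1\{z>0\}$, so that $|g|\le2/b$. With $\Theta=\Theta_\omega$, equip $S_\omega$ with the noise
$$Z=(\zeta-\mathbb E\zeta)+\Theta g(\zeta)+G.$$
Here $\zeta$ and $g(\zeta)$ are vectors supported on $\mathcal J$. The vector $G$ is supported on $\mathcal I\cup\{m\}$ and has independent $\mathcal N(0,s^2/36)$ entries there.

This noise is admissible. Since $\mathbb E\exp(\zeta_j^2\log(1/b)/T^2)\le2$, the first term is $Cc_0s$-sub-Gaussian. The second is centered because the rows of $\Theta$ sum to zero. By Hoeffding's lemma, its parameter is at most $\|\Theta\|_{\mathrm F}/b\le K^{-3/8}$. So each of the three terms is $(s/6)$-sub-Gaussian.

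Let $y=U_{\mathcal J}+\zeta$ and $V=U_{\mathcal J}+g(\zeta)$. Reveal $O=(U_{\mathcal I},\,y,\,U_m+G_m)$, whose law does not depend on $\omega$. The observation is a function of $O$ and $\Theta V+G_{\mathcal I}$. For the common law in Lemma 14, replace the latter by $G_{\mathcal I}$. Applying Lemma 15 conditionally on $O$, we may take
$$\kappa=\max_\omega\big(Cs^{-2}\,\mathbb E|\Theta\bar V|^2+Cs^{-4}\,\mathbb E|\Theta V|^4\big),\qquad\bar V=\mathbb E[V\mid O].\tag{18}$$

To bound $\bar V$, compare the law $\mu$ of $(V,O)$ with an idealized law $\mu_0$. Under $\mu_0$, the variables $U_1,\dots,U_K$ are i.i.d. exponential and $U_m$ is replaced by $0$. The true density of $(U_1,\dots,U_K)$ is at most $K!e^m/m^K\le e\sqrt m$ times the exponential one. Hence
$$\mathrm{KL}(\mu\|\mu_0)\le\log(e\sqrt m)+Cs^{-2}\le C\log K.$$

Under $\mu_0$ and given $O$, the $V_j$ are independent, and each lies in an interval of length $3/b$. The conditional law of $\zeta_j$ is proportional to an atom $b_0$ at zero plus $b\,dz$ on $(0,t]$, where $t=\min\{y_j,T\}$. This yields the cancellation for which $g$ was chosen:
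$$\mathbb E_{\mu_0}[V_j\mid O]=y_j-\frac{b\int_0^t(2z+b_0/b)\,dz}{b_0+bt}=y_j-t=(y_j-T)_+.$$
Hoeffding's lemma and the variational formula for KL, applied given $O$ and then averaged, give
$$\mathbb E\sum_j\big(\bar V_j-(y_j-T)_+\big)^2\le Cb^{-2}\,\mathrm{KL}(\mu\|\mu_0)\le CK^{1/4}\log K.$$
By (F1), $\mathbb E(y_j-T)_+^2\le2(b_0+bT)e^{-T}\le4e^{-T}$. The pairs $(\bar V_j,y_j)$ are exchangeable and $|\mathcal J|\ge K/2$. So $\mathbb E\bar V_j^2\le Ce^{-T}$.

Exchangeability and the zero row sums of $\Theta$ now give
$$\mathbb E|\Theta\bar V|^2=\|\Theta\|_{\mathrm F}^2\big(\mathbb E\bar V_j^2-\mathbb E\bar V_j\bar V_{j'}\big)\le C\|\Theta\|_{\mathrm F}^2e^{-T}.$$
By (F1) and Hoeffding's lemma, $\langle\theta,V\rangle$ has $L^4$ norm at most $C|\theta|/b$ for each row $\theta$ of $\Theta$. Hence
$$\mathbb E|\Theta V|^4\le C\|\Theta\|_{\mathrm F}^4b^{-4}\le C\|\Theta\|_{\mathrm F}^2K^{-1/2}.$$
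Since $s^{-2}K^{-1/2}\le Ce^{-T}$, (18) gives $\kappa\le C\varepsilon^2e^{-T}/(Ks^2)$. By Lemma 14,
$$n^*\ge c\,\frac{K^3s^2}{\varepsilon^2}\,e^{c_0s\sqrt{\log K}}.\tag{19}$$

*Step 2: noise that contains a simplex.* Let $K\ge2$, $\varepsilon\le1/4$ and $s\ge C_1\sqrt{\log K}$. Put $T=c_1s^2$, with $c_1$ small and then $C_1$ large. The event $B=\{\max_jU_j\le T\}$ satisfies $\Pr(B^c)\le me^{-T/2}\le1/2$.

Let $X=U-\mathbf 1$, and let $\widetilde X$ be an independent vector with the law of $X$ given $B$. For $t\in\mathbb R^m$, the entries with $|t_j|>1/2$ contribute at most $2T|t|^2$ to $\langle t,\widetilde X\rangle$. Applying (F1) to the other entries gives $\mathbb Ee^{\langle t,\widetilde X\rangle}\le2e^{3T|t|^2}$. By symmetry $\widetilde X$ is centered, so it is $C\sqrt T$-sub-Gaussian.

Let $a=1+5\varepsilon/K$ and $G\sim\mathcal N(0,(s/4)^2I)$. Consider the two observations
$$X+(a\widetilde X+G)\qquad\text{and}\qquad aX+(\widetilde X+G).$$
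The terms in parentheses are admissible noises when $c_1$ is small. The two simplices are at TV distance $1-a^{-K}>2\varepsilon$.

Given $B$, the vectors $X$ and $\widetilde X$ are exchangeable, so the two observations have the same law. If $T\ge m$, then $B$ is certain, and this proves Theorem 8.

In general $|X-\widetilde X|^2\le2m^2$. By convexity, the KL divergence between the two observations is at most $C\Pr(B^c)\varepsilon^2/s^2$. The two-point bound gives, for large $C_1$,
$$n^*\ge\frac{cs^2e^{T/2}}{K\varepsilon^2}\ge c\,\frac{K^3s}{\varepsilon^2}\,e^{c_1s^2/4}.\tag{20}$$

*Step 3: combining the ranges.* If $s\le(\log K)^{-1/2}$, the exponent in Theorem 7 is bounded and Theorem 6 suffices. For larger $s$ we have $N\le2K^3s/\varepsilon^2$, and there are three cases.

- If $s\le\sqrt{\log K}$, then $s^2\le s\sqrt{\log K}$, and (19) gives the claim.
- If $\sqrt{\log K}\le s\le C_1\sqrt{\log K}$, use (19) at $\sqrt{\log K}$ and the monotonicity of $n^*$ in $s$, decreasing $c$ as needed.
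- If $s\ge C_1\sqrt{\log K}$, then $s\sqrt{\log K}\le s^2$, and (20) gives the claim.

This proves Theorem 7. ∎
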